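# Minimax-optimal bandits with low-rank noncompliance

Claude

*Autonomous unpublished manuscript*

## Abstract

In many bandit applications the learner only makes a recommendation, and the action carried out is drawn from a distribution that depends on it. Suppose that $N$ recommendations are linked to $K$ actions by a stochastic matrix of rank $d$. The best known regret bounds over $T$ rounds are of order $\sqrt{dT\log N}$ and $\sqrt{\min\{N,K\}T}$, and even the smaller of the two can be of order $d\sqrt T$. We show that the minimax regret is $\Theta(\min\{\tau T,\sqrt{d\tau T}\})$, where $\tau\le1$ measures how often the recommendation matters. The upper bound has no logarithmic factor and no dependence on $N$ or $K$. It holds when an adversary changes the matrix in every round within a known $d$-dimensional column space. The main tool is an analogue of the Tsallis entropy on an arbitrary convex cone, obtained by integrating shifted copies of a barrier function. When the column space is unknown, a second algorithm attains regret $O(\sqrt{dT\log T})$.

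**Keywords:** multi-armed bandit, noncompliance, mediator feedback, Tsallis entropy, minimax optimality

## 1 Introduction

Bandit algorithms are often deployed as advisers. A physician proposes a treatment and the patient may take another (Della Penna et al., 2016; Kallus, 2018). A controller selects a policy and the environment determines the trajectory (Metelli et al., 2021). An experimenter chooses an intervention that acts through an intermediate variable (Liu et al., 2024). In each case the loss depends on an action that the learner observes but does not control.

The following process covers these examples. In round $t$, (1) the learner issues a recommendation $I_t\in[N]$; (2) an action $X_t\in[K]$ is drawn from row $I_t$ of a stochastic matrix $M_t$, called the *channel*; (3) the learner observes $X_t$ and its loss. The learner competes with the best fixed recommendation.

Since different recommendations can lead to the same action, one observation is informative about many of them. A basic measure of this overlap is the rank $d$ of the channel, which can be far smaller than $N$ and $K$. Existing methods use it only in part. Exponential weights benefits from low rank but pays a factor $\sqrt{\log N}$, which is polynomial in $d$ when there are exponentially many recommendations. Methods based on the Tsallis entropy avoid this factor but scale with $\min\{N,K\}$.

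The obstacle is geometric. The Tsallis entropy $\sum_i\sqrt{p_i}$, which gives the optimal rate for ordinary bandits, is defined through the coordinates of a simplex. The action distributions available through a rank-$d$ channel form a polytope with arbitrarily many vertices and facets, and it has no such coordinates. This leads to the question studied here:

> *Can a learner who acts through channels of rank $d$ always match the regret rate of an ordinary $d$-armed bandit, whatever the numbers of recommendations and actions?*

### 1.1 Contributions

We show that it can. We give an algorithm with regret at most $4\sqrt{d(1+\tau T)}$, where $\tau$ bounds the compliance level defined in Section 2. It needs neither $T$ nor $\tau$. The channels may be chosen by an adaptive adversary, and only the column of the realized action has to be revealed, after the round. A matching lower bound determines the minimax regret up to a universal constant for all $d\ge2$, $\tau$ and $T$.

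The main technical result is a construction that turns a barrier for a convex cone into a bounded regularizer with the curvature of the Tsallis entropy. It also allows $d$ to be replaced by the barrier parameter of any cone through which the channels factor.

We further prove a high-probability bound, a bound for approximately low-rank channels, and an $O(\sqrt{dT\log T})$ bound when nothing about the channels is known in advance.

### 1.2 Related work

**Noncompliance and mediator feedback.** Noncompliance admits several learning objectives (Kallus, 2018; Della Penna, 2026). We study regret against the best recommendation when the loss depends only on the realized action. For a fixed channel this is the mediator feedback problem. For varying channels it is a form of bandits with expert advice, where EXP4 has regret $O(\sqrt{KT\log N})$ (Auer et al., 2002).

McMahan and Streeter (2009) and Eldowa et al. (2023, 2024) replaced $K$ by measures of overlap. The sharpest is the chi-squared capacity of the channel, which is at most $d-1$. Liu et al. (2024) obtained rank-dependent bounds for stochastic losses by reduction to linear bandits. General linear bandits have minimax regret of order $d\sqrt T$ up to logarithms (Dani et al., 2007; Bubeck et al., 2012).

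The closest result to ours is Causal Tsallis-INF (arXiv:2612.48989), which has regret $O(\sqrt{\min\{N,K\}T})$ for a fixed channel. That work also gives guarantees for stochastic losses, which we do not pursue.

**Tsallis entropy and barriers.** The optimal rate for ordinary bandits is due to Audibert and Bubeck (2009). Audibert et al. (2014) and Zimmert and Seldin (2021) developed its analysis by regularization, and our regret calculation follows that pattern. Allen-Zhu et al. (2015) used the matrix version $\operatorname{tr}Z^{1/2}$.

Abernethy et al. (2008) introduced self-concordant barriers as bandit regularizers. Barriers are unbounded, which costs a factor $\sqrt{\log T}$ in their analysis. The barrier we start from is the logarithm of the Koszul–Vinberg characteristic function (Güler, 1996), a relative of the entropic barrier of Bubeck and Eldan (2015). We also use the implicit exploration estimator of Kocák et al. (2014) and Neu (2015).

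**Low-rank experts.** Hazan et al. (2016) and Koren and Livni (2017) studied full-information prediction with a loss matrix of unknown low rank, and the latter obtained $\sqrt{dT}$ regret up to logarithms. Theorem 5 gives this rate under mediator feedback.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\Delta_N$ for the probability simplex, $\delta_i$ for its $i$-th vertex, and $\mathbf 1$ for the all-ones vector. A cone $\mathcal C\subset\mathbb R^d$ is *proper* if it is closed and convex, has nonempty interior, and contains no line. Its dual $\mathcal C^*=\{a:\langle a,z\rangle\ge0\text{ for all }z\in\mathcal C\}$ is then proper too.

### 1.4 Organization

Section 2 sets up the model, Section 3 states the results, and Section 4 outlines the analysis. Section 5 discusses what remains open. Complete proofs are in the appendix.

## 2 Problem formulation

**Bandits with noncompliance.** In round $t$, an adversary who sees the past selects a row-stochastic matrix $M_t\in\mathbb R^{N\times K}$ and losses $\ell_t\in[0,1]^K$. Without seeing either, the learner draws $I_t$ from a distribution $p_t\in\Delta_N$. An action $X_t\sim M_t(I_t,\cdot)$ is carried out. The learner observes $X_t$, its loss $\ell_t(X_t)$, and the column $M_t(\cdot,X_t)$. This column is available in particular when the channel is fixed and known, or when it is announced as expert advice.

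**Low-rank structure.** We state the structural assumption for a general cone.

**Assumption 1.** The learner knows a proper cone $\mathcal C\subset\mathbb R^d$, a vector $u\in\operatorname{int}\mathcal C^*$, and features $\phi_1,\dots,\phi_N\in\mathcal C$ with $\langle u,\phi_i\rangle=1$. In every round,
$$M_t(i,x)=\langle a_{t,x},\phi_i\rangle,\qquad a_{t,x}\in\mathcal C^*,\qquad\sum_x a_{t,x}=u,$$
and the observed column is supplied as the vector $a_{t,X_t}$.

*Remark 1.* Suppose that all columns lie in a known $d$-dimensional subspace $E\subset\mathbb R^N$, as they do for a known fixed channel of rank $d$. Then Assumption 1 holds. Let the columns of $\Phi\in\mathbb R^{N\times d}$ be a basis of $E$, let $\phi_i$ be its rows, and let $\mathcal C$ be the cone they generate. Since $\mathbf 1\in E$, we can define $u$ and $a_{t,x}$ by $\Phi u=\mathbf 1$ and $\Phi a_{t,x}=M_t(\cdot,x)$. We call this the *rank-$d$ case*.

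**Barriers.** We call a differentiable function $F:\operatorname{int}\mathcal C\to\mathbb R$ a *$\nu$-barrier*, where $\nu\ge1$, if

- (B1) $F(sz)=F(z)-\nu\log s$ for all $s>0$;
- (B2) $F+\log\langle a,\cdot\rangle$ is convex for every nonzero $a\in\mathcal C^*$.

**Lemma 1.** *Every proper cone in $\mathbb R^d$ has a $d$-barrier. Moreover, every $\nu$-logarithmically homogeneous self-concordant barrier is a $\nu$-barrier.*

We fix a $\nu$-barrier $F$ for $\mathcal C$. By Lemma 1, one can always take $\nu=d$.

**Compliance level.** Define
$$m_{t,x}=\min\{\langle a_{t,x},z\rangle:z\in\mathcal C,\ \langle u,z\rangle=1\},\qquad b_{t,x}=a_{t,x}-m_{t,x}u,\qquad\tau_t=1-\sum_xm_{t,x}.$$
Then $b_{t,x}\in\mathcal C^*$, $\sum_xb_{t,x}=\tau_tu$ and $\tau_t\in[0,1]$. In the rank-$d$ case, $\tau_t=1-\sum_x\min_iM_t(i,x)$. For example, if a person follows the recommendation with probability $\tau$ and otherwise acts independently of it, then $\tau_t\le\tau$.

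**Goal.** We wish to minimize
$$\mathsf{reg}_T=\max_{i\in[N]}\mathbb E[\mathsf{reg}_T(i)],\qquad\mathsf{reg}_T(i)=\sum_{t=1}^T\Big(\ell_t(X_t)-\sum_xM_t(i,x)\ell_t(x)\Big).$$
For a fixed sequence $(M_t,\ell_t)$ this is the usual expected regret. Against an adaptive adversary it is the pseudo-regret along the realized sequence.

## 3 Main results

### 3.1 Sub-optimality of existing guarantees

Consider the fixed block-diagonal channel whose first block is the $m\times m$ identity and whose second block has entries
$$2^{-m}\big(1+\langle s,x\rangle/m\big),\qquad s,x\in\{-1,1\}^m.$$
It has rank $d=2m+1$, capacity at least $m-1$, and $N=K=m+2^m$. The capacity bound and the linear bandit bound are therefore of order $d\sqrt T$, while $\sqrt{\min\{N,K\}T}$ is exponential in $d$. Theorem 2 below gives $O(\sqrt{dT})$.

### 3.2 Conic Tsallis algorithm

**The regularizer.** Let $\bar z$ minimize $F$ over $\{z\in\operatorname{int}\mathcal C:\langle u,z\rangle=\nu\}$. We define the *conic Tsallis entropy* by
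$$V(z)=\frac1{2\pi}\int_0^\infty\big[F(\lambda\bar z)-F(z+\lambda\bar z)\big]\frac{\mathrm d\lambda}{\sqrt\lambda},\qquad z\in\mathcal C.\tag{1}$$
The next theorem collects its properties and is proved in Appendix A.

**Theorem 1.** *The minimizer $\bar z$ exists, and $V$ is finite, continuous and concave on $\mathcal C$. For every $z\in\mathcal C$ and every nonzero $a\in\mathcal C^*$:*

*(a) $0\le V(z)\le\sqrt{\nu\langle u,z\rangle}$;*

*(b) the function $V-\sqrt{\langle a,\cdot\rangle/\langle a,\bar z\rangle}$ is concave on $\mathcal C$;*

*(c) $\langle a,z\rangle\le\langle a,\bar z\rangle\langle u,z\rangle$.*

By (b), a single function is at least as curved as the normalized square root of every nonnegative linear functional. By (a), its range is no larger than that of the Tsallis entropy on $\nu$ arms.

*Remark 2.* For the orthant with $F(z)=-\sum_i\log z_i$ and $u=\mathbf 1$, formula (1) gives $\sum_i\sqrt{z_i}$. For the positive semidefinite cone with $F=-\log\det$ and $u=I$, it gives $\operatorname{tr}Z^{1/2}$.

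**The algorithm.** We run follow-the-regularized-leader on $\mathcal Z=\operatorname{conv}\{\phi_1,\dots,\phi_N\}$ with importance-weighted loss estimates.

> **Algorithm 1: Conic Tsallis.** Set $L_0=0$ and $S_0=0$. For $t=1,2,\dots$:
>
> 1. Set $\beta_t=2\sqrt{1+S_{t-1}}$ and choose $z_t\in\arg\min_{z\in\mathcal Z}\{\langle L_{t-1},z\rangle-\beta_tV(z)\}$.
> 2. Choose $p_t\in\Delta_N$ with $\sum_ip_t(i)\phi_i=z_t$, and recommend $I_t\sim p_t$.
> 3. Observe $\ell_t(X_t)$ and $a_{t,X_t}$, and compute
> $$g_t=\frac{\ell_t(X_t)\,b_{t,X_t}}{\langle a_{t,X_t},z_t\rangle},\qquad\chi_t=\frac{\langle b_{t,X_t},z_t\rangle}{\langle a_{t,X_t},z_t\rangle}.$$
> 4. Set $L_t=L_{t-1}+g_t$ and $S_t=S_{t-1}+\chi_t$.

The denominator in Step 3 is the probability of the realized action, so it is almost surely positive.

### 3.3 Minimax optimal regret

The upper bound is proved in Appendix B.

**Theorem 2.** *Under Assumption 1, let $\Gamma_T=\mathbb E\sum_{t\le T}\tau_t$. For every $T\ge1$, Algorithm 1 satisfies*
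$$\mathsf{reg}_T\le\min\Big\{\Gamma_T,\ 4\sqrt{\nu(1+\Gamma_T)}\Big\}.$$

The lower bound follows the standard argument of Auer et al. (2002), applied to a channel of the kind studied by Eldowa et al. (2023). We include the proof in Appendix C.

**Theorem 3.** *For all $d\ge2$, $\tau\in(0,1]$ and $T\ge1$, there is a fixed known channel of rank $d$ and compliance level $\tau$ on which every algorithm, for some i.i.d. losses, has*
$$\mathsf{reg}_T\ge\tfrac1{23}\min\big\{\tau T,\sqrt{d\tau T}\big\}.$$

These results have three consequences.

*(1) Minimax rate.* Over rank-$d$ instances with $\tau_t\le\tau$, the minimax regret is $\Theta(\min\{\tau T,\sqrt{d\tau T}\})$ at every horizon. Up to a constant, the hardest such instance is a $d$-armed bandit played for $\tau T$ rounds.

*(2) Adversarial channels cost only a constant.* The lower bound uses a fixed known channel and stochastic losses. The upper bound permits adaptive channels and losses that are hidden when the learner acts.

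*(3) Rates below the rank.* The parameter $\nu$ can be much smaller than $d$. A factorization through the cone of $n\times n$ positive semidefinite matrices gives regret $O(\sqrt{nT})$, although the rank can be $n(n+1)/2$. A factorization through a second-order cone gives $O(\sqrt T)$ in every dimension.

*Remark 3.* The structure need not be exact. Suppose each row of $M_t$ is within total variation distance $\varepsilon$ of the same row of a channel $M_t'$ satisfying Assumption 1, and the learner observes the realized column of both. Then regret $2\sqrt{2\nu T}+2\varepsilon T$ is achievable (Appendix B.3).

### 3.4 Tail bounds and unknown features

The same regularizer gives a high-probability guarantee, proved in Appendix D.

**Theorem 4.** *Under Assumption 1, fix $T$ and $\delta\in(0,1)$, and set $\Lambda=\log(2/\delta)$ and $\gamma=\sqrt{\Lambda/(\nu T)}$. Run Algorithm 1 with*
$$\beta_t=2\sqrt T,\qquad g_t=\frac{\ell_t(X_t)\,a_{t,X_t}}{\langle a_{t,X_t},z_t+\gamma\bar z\rangle}.$$
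*Then for each $i\in[N]$, with probability at least $1-\delta$, we have $\mathsf{reg}_T(i)\le10\sqrt{\nu T\Lambda}$.*

Against an oblivious adversary we may take $i$ to be the best recommendation. With $\nu=d$, the bound has the order of the lower bound for $d$-armed bandits (Gerchinovitz and Lattimore, 2016).

Finally, we remove all prior knowledge of the channels. The algorithm and proof are in Appendix E.

**Theorem 5.** *There is an algorithm, given only $N$ and $T\ge2$, with the following guarantee. If the $N\times KT$ matrix $[M_1,\dots,M_T]$ has rank at most $d$ almost surely, then*
$$\mathsf{reg}_T\le18\sqrt{dT\log T}.$$

Here the adversary may choose the column space adaptively.

## 4 Analysis

The regret of a regularized algorithm is bounded by the range of the regularizer plus a sum of stability terms. The difficulty is to make the regularizer curved along every column the adversary might select while keeping its range small.

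### 4.1 From a barrier to a bounded regularizer

Condition (B2) says that $F$ contains the curvature of $-\log\langle a,\cdot\rangle$ for every $a\in\mathcal C^*$. To turn logarithms into square roots, we use the identity
$$\frac1{2\pi}\int_0^\infty\log\Big(1+\frac s\lambda\Big)\frac{\mathrm d\lambda}{\sqrt\lambda}=\sqrt s,\qquad s\ge0.\tag{2}$$
Shifting and integrating preserve concavity, so (B2) becomes Theorem 1(b). Homogeneity and the choice of $\bar z$ bound the bracket in (1) by $\nu\log(1+\langle u,z\rangle/(\nu\lambda))$. A second application of (2) then gives Theorem 1(a).

### 4.2 Regret upper bound for the proposed algorithm

Each loss estimate is a multiple of one vector in $\mathcal C^*$. Theorem 1(b) therefore reduces the stability term to a scalar calculation. For any nondecreasing $\beta_t>0$ and any estimates $g_t=c_tb_t$ with $c_t\ge0$ and $b_t\in\mathcal C^*$, the minimizers in Step 1 satisfy
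$$\sum_{t=1}^T\langle g_t,z_t-z\rangle\le\beta_T\sqrt\nu+\sum_{t=1}^T\underbrace{\frac{2c_t^2}{\beta_t}\langle b_t,z_t\rangle^{3/2}\langle b_t,\bar z\rangle^{1/2}}_{=:\sigma_t}\qquad\text{for all }z\in\mathcal Z.\tag{3}$$
After averaging over $X_t$, the term $\sigma_t$ is controlled by $\sum_x\sqrt{\langle b_{t,x},z_t\rangle\langle b_{t,x},\bar z\rangle}$. By Cauchy–Schwarz this is at most $\tau_t\sqrt\nu$, however many actions there are.

### 4.3 Regret upper bound with unknown features

When the column space is revealed gradually, the point $\bar z$ changes over time, and we use the barrier itself. Restarting at every new dimension would cost an extra factor $\sqrt d$. Instead, we normalize the barrier so that it increases pointwise whenever the subspace grows. The analysis then continues through these changes without a penalty.

## 5 Discussion

We have determined the minimax regret of bandits with noncompliance in terms of the rank of the channel and the compliance level. The result is a worst-case statement over this class, and particular channels can be easier.

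Three questions remain. First, we do not know whether the factor $\sqrt{\log T}$ in Theorem 5 can be removed. Second, although (1) is explicit for the cones in Remark 2, we have not analyzed the cost of computing it for a general polyhedral cone. Third, it would be useful to know whether Algorithm 1 also has logarithmic regret for stochastic losses.

## A Proof of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

For $z\in\operatorname{int}\mathcal C$, let
$$F(z)=\log\int_{\mathcal C^*}e^{-\langle y,z\rangle}\,\mathrm dy.$$
Locally uniformly in $z$, we have $\langle y,z\rangle\ge c\|y\|$ on $\mathcal C^*$ for some $c>0$. Hence $F$ is finite and smooth. A change of variables gives (B1) with $\nu=d$.

Fix a nonzero $a\in\mathcal C^*$ and write $y=h+sa$ with $h\perp a$. The cone $\mathcal C^*$ is closed, is preserved by adding positive multiples of $a$, and contains no line. So $\{s:h+sa\in\mathcal C^*\}$ is either empty or a half-line $[s(h),\infty)$. Let $H$ be the convex set of $h$ for which it is nonempty. The function $s(\cdot)$ is convex on $H$, hence measurable. Integrating over $s$ gives
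$$\langle a,z\rangle e^{F(z)}=\|a\|\int_He^{-\langle h+s(h)a,\,z\rangle}\,\mathrm dh,\tag{4}$$
where for $d=1$ the integral is evaluation at a point. By Hölder's inequality, the logarithm of the right side is convex in $z$. This proves (B2).

Now let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier, so that (B1) holds by definition. The Dikin ellipsoid $\{z+h:h^\top\nabla^2F(z)h<1\}$ lies in $\operatorname{int}\mathcal C$ (Nesterov and Nemirovskii, 1994, Theorem 2.1.1). Since $\langle a,\cdot\rangle$ is nonnegative on it,
$$\langle a,h\rangle^2\le\langle a,z\rangle^2\,h^\top\nabla^2F(z)h\qquad\text{for all }h.$$
Thus $\nabla^2F(z)\succeq aa^\top/\langle a,z\rangle^2$, which is (B2). ∎

### A.2 Proof of Theorem 1

For nonzero $a\in\mathcal C^*$, write $G_a=F+\log\langle a,\cdot\rangle$. This function is convex by (B2).

**Step 1: the minimizer.** Let $z_0$ be a boundary point of $\mathcal C$, and choose a nonzero $a\in\mathcal C^*$ with $\langle a,z_0\rangle=0$. Since $G_a$ is bounded below by an affine function, $F(z)\to\infty$ as $z\to z_0$. The set $\{z\in\mathcal C:\langle u,z\rangle=\nu\}$ is compact, so $\bar z$ exists.

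By first-order optimality, $\nabla F(\bar z)$ is a multiple of $u$. Differentiating (B1) gives $\langle\nabla F(\bar z),\bar z\rangle=-\nu$. Hence $\nabla F(\bar z)=-u$. Rescaling any $y\in\operatorname{int}\mathcal C$ onto the constraint set also gives
$$F(y)\ge F(\bar z)-\nu\log\big(\langle u,y\rangle/\nu\big).\tag{5}$$

**Step 2: monotonicity.** For $y,z\in\operatorname{int}\mathcal C$ and $s>0$,
$$G_a(y+sz)=G_a(z+y/s)-(\nu-1)\log s.$$
The left side is convex in $s\ge0$, and the right side is bounded above as $s\to\infty$. The function is therefore nonincreasing. Its derivative at $s=0$ gives
$$\langle\nabla F(y),z\rangle\le-\frac{\langle a,z\rangle}{\langle a,y\rangle}\le0.\tag{6}$$
By continuity, (6) holds for all $z\in\mathcal C$. Taking $y=\bar z$ proves (c).

**Step 3: range.** Let $v_\lambda(z)=F(\lambda\bar z)-F(z+\lambda\bar z)$. Inequality (6) shows that $v_\lambda\ge0$ on $\mathcal C$. Combining (B1) with (5) at $y=z+\lambda\bar z$ gives
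$$0\le v_\lambda(z)\le\nu\log\Big(1+\frac{\langle u,z\rangle}{\nu\lambda}\Big).$$
Identity (2) follows from the substitution $\lambda=x^2$ and $\int_0^\infty\log(1+s/x^2)\,\mathrm dx=\pi\sqrt s$. Applying it yields $0\le V(z)\le\nu\sqrt{\langle u,z\rangle/\nu}$, which is (a). Dominated convergence shows that $V$ is continuous.

**Step 4: curvature.** For every $\lambda>0$, the function
$$v_\lambda(z)-\log\Big(1+\frac{\langle a,z\rangle}{\lambda\langle a,\bar z\rangle}\Big)=G_a(\lambda\bar z)-G_a(z+\lambda\bar z)$$
is concave on $\mathcal C$. Integrating against $\mathrm d\lambda/(2\pi\sqrt\lambda)$ and using (2) proves (b). Adding back the concave square root shows that $V$ is concave. ∎

## B Proof of Theorem 2

### B.1 Two deterministic lemmas

**Lemma 2.** *Let $z_0$ minimize a real function $f$ on a convex set $D$. Let $\langle b,\cdot\rangle\ge0$ on $D$, let $q=\langle b,z_0\rangle$, and let $c\ge0$ and $\beta,w>0$. Define*
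$$\sigma=\sup_{z\in D}\big\{c\langle b,z_0-z\rangle-f(z)+f(z_0)\big\}.$$

*(i) If $f+\beta\sqrt{\langle b,\cdot\rangle/w}$ is convex, then $\sigma\le2c^2q^{3/2}w^{1/2}/\beta$.*

*(ii) If $\langle b,\cdot\rangle>0$ on $D$ and $f+\beta\log\langle b,\cdot\rangle$ is convex, then $\sigma\le c^2q^2/(2\beta)$.*

*Proof.* If $q=0$, then $\sigma\le0$. Assume $q>0$. Let $\psi(s)=\sqrt{s/w}$ in case (i) and $\psi(s)=\log s$ in case (ii), so that $h=f+\beta\psi(\langle b,\cdot\rangle)$ is convex. Fix $z\in D$ and put $q'=\langle b,z\rangle$. For $s\in(0,1]$,
$$0\le f(z_0+s(z-z_0))-f(z_0)\le s\big(h(z)-h(z_0)\big)-\beta\big(\psi(q+s(q'-q))-\psi(q)\big).$$
Dividing by $s$ and letting $s\to0$ gives $h(z)-h(z_0)\ge\beta\psi'(q)(q'-q)$. Equivalently,
$$f(z)-f(z_0)\ge\beta\big[\psi(q)+\psi'(q)(q'-q)-\psi(q')\big].$$

In case (i), put $r=\sqrt q-\sqrt{q'}$. The bracket equals $r^2/(2\sqrt{qw})$, and $q-q'=2\sqrt q\,r-r^2\le2\sqrt q\,r$. Hence
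$$\sigma\le\sup_{r\in\mathbb R}\Big\{2c\sqrt q\,r-\frac{\beta r^2}{2\sqrt{qw}}\Big\}=\frac{2c^2q^{3/2}w^{1/2}}\beta.$$

In case (ii), put $\rho=q'/q$. Then
$$\sigma\le\sup_{\rho>0}\big\{cq(1-\rho)-\beta(\rho-1-\log\rho)\big\}=cq-\beta\log\Big(1+\frac{cq}\beta\Big)\le\frac{c^2q^2}{2\beta}.\qquad∎$$

The next lemma is the standard bound for follow-the-regularized-leader.

**Lemma 3.** *Let $R_1\le\dots\le R_n$ be functions from a set $D$ to $[0,\infty]$, and let $f_t=\langle\sum_{s<t}g_s,\cdot\rangle+R_t$. Suppose that $f_t(z_t)<\infty$ and $\langle g_t,z_t-z\rangle\le f_t(z)-f_t(z_t)+\sigma_t$ for all $t$ and $z\in D$. Then for all $z\in D$,*
$$\sum_{t=1}^n\langle g_t,z_t-z\rangle\le R_n(z)+\sum_{t=1}^n\sigma_t.$$

*Proof.* The hypothesis reads $f_t(z_t)+\langle g_t,z_t\rangle-\sigma_t\le f_t(z)+\langle g_t,z\rangle$. For $t<n$, take $z=z_{t+1}$, so that the right side is at most $f_{t+1}(z_{t+1})$. For $t=n$, keep $z$ arbitrary. Sum these inequalities and use $f_1(z_1)\ge0$. ∎

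To obtain (3), apply Lemma 3 on $\mathcal Z$ with $R_t=\beta_t(\sqrt\nu-V)$. By Theorem 1(a), these functions are nonnegative and nondecreasing in $t$, and $R_T\le\beta_T\sqrt\nu$. Theorem 1(b) and Lemma 2(i), with $w=\langle b_t,\bar z\rangle$, supply the stated $\sigma_t$. If $b_t=0$, then $\sigma_t=0$ suffices.

### B.2 The regret bound

Let $\mathbb E_t$ denote expectation given the past and $(M_t,\ell_t)$, including the vectors $a_{t,x}$. Write $q_x=\langle a_{t,x},z_t\rangle$ for the conditional probability that $X_t=x$. Note that $0\le\langle b_{t,x},z_t\rangle\le q_x$.

**Step 1: reduction to estimated losses.** Fix $i\in[N]$. Since $\langle u,z_t-\phi_i\rangle=0$, the conditional expected regret in round $t$ is
$$r_t=\sum_x\ell_t(x)\langle b_{t,x},z_t-\phi_i\rangle\le\sum_x\langle b_{t,x},z_t\rangle=\tau_t.$$
This proves $\mathsf{reg}_T\le\Gamma_T$. The terms of $r_t$ with $q_x=0$ are nonpositive, and the remaining terms sum to $\mathbb E_t\langle g_t,z_t-\phi_i\rangle$. Hence $r_t\le\mathbb E_t\langle g_t,z_t-\phi_i\rangle$.

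**Step 2: stability.** We use (3) with $b_t=b_{t,X_t}$ and $c_t=\ell_t(X_t)/q_{X_t}$. By Cauchy–Schwarz, $\sum_xb_{t,x}=\tau_tu$ and $\langle u,\bar z\rangle=\nu$,
$$\mathbb E_t\sigma_t\le\frac2{\beta_t}\sum_{x:q_x>0}\frac{\langle b_{t,x},z_t\rangle^{3/2}\langle b_{t,x},\bar z\rangle^{1/2}}{q_x}\le\frac2{\beta_t}\sum_x\sqrt{\langle b_{t,x},z_t\rangle\langle b_{t,x},\bar z\rangle}\le\frac{2\tau_t\sqrt\nu}{\beta_t}.$$

**Step 3: the learning rate.** We have $\chi_t\in[0,1]$ and $\mathbb E_t\chi_t=\tau_t$, and $\beta_t$ is determined by the past. Therefore
$$\mathbb E[\mathsf{reg}_T(i)]\le\sqrt\nu\;\mathbb E\Big[2\sqrt{1+S_T}+\sum_{t=1}^T\frac{\chi_t}{\sqrt{1+S_{t-1}}}\Big].$$
Since $1+S_{t-1}\ge S_t$, each summand is at most $2(\sqrt{S_t}-\sqrt{S_{t-1}})$. The bracket is thus at most $4\sqrt{1+S_T}$. Jensen's inequality and $\mathbb ES_T=\Gamma_T$ complete the proof. ∎

### B.3 Proof of Remark 3

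Let the vectors $a_{t,x}$ represent $M_t'$. Put $q_x'=\langle a_{t,x},z_t\rangle$ and $q_x=\sum_ip_t(i)M_t(i,x)$. These two distributions are within total variation distance $\varepsilon$. Run Algorithm 1 with
$$\beta_t=\sqrt{2T},\qquad g_t=\frac{\ell_t(X_t)\,a_{t,X_t}}{\max\{q_{X_t},q'_{X_t}\}}.$$
Then
$$\mathbb E_t\langle g_t,z_t\rangle=\sum_x\ell_t(x)\min\{q_x,q_x'\}\ge\mathbb E_t\ell_t(X_t)-\varepsilon,$$
$$\mathbb E_t\langle g_t,\phi_i\rangle\le\sum_xM_t'(i,x)\ell_t(x)\le\sum_xM_t(i,x)\ell_t(x)+\varepsilon.$$
Moreover, $\mathbb E_t\sigma_t\le(2/\beta_t)\sum_x\sqrt{q_x'\langle a_{t,x},\bar z\rangle}\le2\sqrt\nu/\beta_t$. Substituting these bounds into (3) gives the claim. ∎

## C Proof of Theorem 3

Take recommendations $[d]$ and actions $\{0\}\cup[d]$. Recommendation $i$ yields action $i$ with probability $\tau$ and action $0$ otherwise. This channel has rank $d$ and compliance level $\tau$. Action $0$ always has loss $0$.

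Set $\epsilon=\frac14\min\{1,\sqrt{d/(2\tau T)}\}$. Under $\mathbb P_0$, all other losses are independent $\mathrm{Bernoulli}(1/2)$. Under $\mathbb P_j$, the mean of action $j$ is lowered to $1/2-\epsilon$. Let $T_j$ count the recommendations of $j$. The regret under $\mathbb P_j$ is $\tau\epsilon(T-\mathbb E_jT_j)$.

By the chain rule, the laws of the observed history satisfy
$$\mathsf{KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12\log(1-4\epsilon^2)\,\tau\,\mathbb E_0T_j\le4\epsilon^2\tau\,\mathbb E_0T_j.$$
Pinsker's inequality gives $\mathbb E_jT_j\le\mathbb E_0T_j+T\epsilon\sqrt{2\tau\mathbb E_0T_j}$. Averaging over $j$ and using concavity,
$$\frac1d\sum_j\mathbb E_jT_j\le\frac Td+T\epsilon\sqrt{\frac{2\tau T}d}\le\frac{3T}4.$$
Some $j$ therefore has regret at least $\tau\epsilon T/4\ge\frac1{23}\min\{\tau T,\sqrt{d\tau T}\}$. ∎

## D Proof of Theorem 4

If $T<\nu\Lambda$, the claim follows from $\mathsf{reg}_T(i)\le T$. Assume $T\ge\nu\Lambda$. In round $t$, write
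$$q_x=\langle a_{t,x},z_t\rangle,\qquad w_x=\langle a_{t,x},\bar z\rangle,\qquad\mu_t=\sum_xM_t(i,x)\ell_t(x),$$
so that $\sum_xq_x=1$ and $\sum_xw_x=\nu$. Let $A_t=\ell_t(X_t)-\langle g_t,z_t\rangle$. By (3),
$$\mathsf{reg}_T(i)\le2\sqrt{\nu T}+\sum_t(A_t+\sigma_t)+\sum_t\big(\langle g_t,\phi_i\rangle-\mu_t\big).\tag{7}$$

**Step 1: the first sum.** With $x=X_t$,
$$0\le A_t\le\frac{\gamma w_x}{q_x+\gamma w_x}\le1,\qquad0\le\sigma_t\le\frac{\sqrt{q_xw_x}}{\sqrt T\,(q_x+\gamma w_x)}\le\frac1{2\sqrt{\gamma T}}\le1.$$
The last inequality uses $\gamma T\ge\Lambda\ge\log2$. The same bounds give $\mathbb E_tA_t\le\gamma\nu$ and $\mathbb E_t\sigma_t\le\sqrt{\nu/T}$.

Put $U_t=A_t+\sigma_t\in[0,2]$. Since $e^s\le1+2s$ on $[0,1]$, we have $\mathbb E_te^{U_t/2}\le e^{\mathbb E_tU_t}$. Iterating this and applying Markov's inequality shows that, with probability at least $1-\delta/2$,
$$\sum_tU_t\le2\gamma\nu T+2\sqrt{\nu T}+2\Lambda.$$

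**Step 2: the second sum.** We follow Neu (2015). Theorem 1(c) gives $M_t(i,x)\le w_x$. With $s=\gamma\ell_t(X_t)M_t(i,X_t)/q_{X_t}$, it follows that
$$\gamma\langle g_t,\phi_i\rangle\le\frac s{1+s}\le\log(1+s).$$
Hence $\mathbb E_te^{\gamma\langle g_t,\phi_i\rangle}\le1+\gamma\mu_t\le e^{\gamma\mu_t}$. By Markov's inequality, the second sum in (7) is at most $\Lambda/\gamma$ with probability at least $1-\delta/2$.

**Step 3: conclusion.** On both events,
$$\mathsf{reg}_T(i)\le4\sqrt{\nu T}+3\sqrt{\nu T\Lambda}+2\Lambda\le10\sqrt{\nu T\Lambda},$$
because $\log2\le\Lambda\le T$. ∎

## E Proof of Theorem 5

### E.1 A monotone family of barriers

Let $E\subset\mathbb R^N$ be a subspace of dimension $k$ containing $\mathbf 1$. Put $E_+=E\cap\mathbb R_+^N$ and $B_E=E\cap[0,1]^N$. Let $m_E$ be Lebesgue measure on $E$, normalized so that $m_E(B_E)=1$. For $p\in\Delta_N$, define
$$R_E(p)=k\log2+\log\int_{E_+}e^{-\langle y,p\rangle}\,\mathrm dm_E(y)\in(-\infty,\infty].$$
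This function is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. It is finite when $p$ has full support.

**Lemma 4.** *The following statements hold.*

*(i) If $E\subset E'$, then $0\le R_E\le R_{E'}$.*

*(ii) For nonzero $y\in E_+$, on the set $\{R_E<\infty\}$ we have $\langle y,\cdot\rangle>0$, and $R_E+\log\langle y,\cdot\rangle$ is convex.*

*(iii) There is $p^\circ\in\Delta_N$ with $\|y\|_\infty\le k\langle y,p^\circ\rangle$ for all $y\in E_+$. If $p\ge\epsilon p^\circ$ coordinatewise with $\epsilon>0$, then $R_E(p)\le k\log(2k^2/\epsilon)$.*

*Proof.* (i) For $E=\operatorname{span}\{\mathbf 1\}$ we have $R_E=\log2$. It thus suffices to prove $R_E\le R_{E'}$ when $\dim E'=k+1$.

Let $\xi$ be a linear functional on $E'$ with kernel $E$, scaled so that its maximum over $B_{E'}$ is $1$. Let $v\in B_{E'}$ attain this maximum. The body $B_{E'}$ is symmetric about $\mathbf 1/2\in E$, so $|\xi|\le1$ on it.

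Brunn's theorem states that the $k$-th root of the volume of parallel hyperplane sections of a $(k+1)$-dimensional convex body is concave on its support (see Schneider, 2014). By symmetry, the largest section of $B_{E'}$ parallel to $E$ is the central one, which is $B_E$.

In the coordinates $y+sv$ with $y\in E$, the measure $\mathrm dm_E(y)\,\mathrm ds$ therefore gives $B_{E'}$ volume at most $2$. So $m_{E'}$ is at least half of this measure. Since $E_++\mathbb R_+v\subset E'_+$ and $\langle v,p\rangle\le1$,
$$\int_{E'_+}e^{-\langle y,p\rangle}\,\mathrm dm_{E'}\ge\frac12\int_0^\infty e^{-s}\,\mathrm ds\int_{E_+}e^{-\langle y,p\rangle}\,\mathrm dm_E.$$
The additional $\log2$ in $R_{E'}$ cancels the factor $1/2$.

(ii) Decompose $E_+$ into half-lines in the direction $y$, as in (4). The integral diverges if $\langle y,p\rangle=0$. Otherwise, its product with $\langle y,p\rangle$ is a Laplace transform in $p$ and is therefore log-convex.

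(iii) Apply Theorem 1 to the cone of Remark 1, with $\nu=k$. Since $\bar z\in\mathcal C$ and $\langle u,\bar z\rangle=k$, we can write $\bar z=k\sum_ip_i^\circ\phi_i$ with $p^\circ\in\Delta_N$. Theorem 1(c) at $z=\phi_i$ gives the first claim.

If $p\ge\epsilon p^\circ$, then $\langle y,p\rangle\ge(\epsilon/k)\|y\|_\infty$ on $E_+$. The set $\{y\in E_+:\|y\|_\infty\le s\}$ has measure $s^k$. Hence the integral defining $R_E(p)$ is at most $k!\,(k/\epsilon)^k\le(k^2/\epsilon)^k$. ∎

### E.2 The algorithm and its regret

> **Algorithm 2: Unknown features.** Set $E=\operatorname{span}\{\mathbf 1\}$ and $L=0$. For $t=1,\dots,T$:
>
> 1. Set $j=\lceil\log_2\dim E\rceil$ and $\beta^{(j)}=\sqrt{T/(10\cdot2^j\log T)}$.
> 2. Choose $p_t\in\arg\min_{p\in\Delta_N}\{\langle L,p\rangle+\beta^{(j)}R_E(p)\}$. Recommend $I_t\sim p_t$ and observe $y_t=M_t(\cdot,X_t)$.
> 3. If $y_t\in E$, set $g_t=\ell_t(X_t)\,y_t/(\langle y_t,p_t\rangle+\|y_t\|_\infty/T)$ and add $g_t$ to $L$.
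> 4. Otherwise, set $g_t=0$ and replace $E$ by $E+\operatorname{span}\{y_t\}$. If $\lceil\log_2\dim E\rceil$ has increased, reset $L=0$.

We may assume $d\le T$, since otherwise the claim is trivial. The column space of $[M_1,\dots,M_T]$ contains $\mathbf 1$, so $\dim E\le d$ throughout. Fix $i\in[N]$.

**Step 1: one epoch.** Consider the rounds with a given value of $j$. Their regularizers are nonnegative and nondecreasing by Lemma 4(i). By Lemmas 4(ii) and 2(ii), the hypothesis of Lemma 3 holds with $\sigma_t=1/(2\beta^{(j)})$.

Let $E$ be the subspace used in the last of these rounds, with dimension $k\le\min\{2^j,T\}$. Take $p^\circ$ from Lemma 4(iii) and put $p=(1-T^{-2})\delta_i+T^{-2}p^\circ$. Then
$$R_E(p)\le k\log(2k^2T^2)\le5\cdot2^j\log T.$$
Lemma 3 holds on every sample path, so it applies to this random $p$ and gives
$$\sum_{t\text{ in epoch }j}\langle g_t,p_t-p\rangle\le5\cdot2^j\beta^{(j)}\log T+\frac T{2\beta^{(j)}}=\sqrt{10\cdot2^jT\log T}.$$

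**Step 2: all epochs.** The entries of $g_t$ lie in $[0,T]$, so $\langle g_t,p\rangle\le\langle g_t,\delta_i\rangle+1/T$. Summing over $0\le j\le\lceil\log_2d\rceil$ gives
$$\sum_{t=1}^T\langle g_t,p_t-\delta_i\rangle\le1+\frac{\sqrt{20\,dT\log T}}{1-2^{-1/2}}\le1+15.3\sqrt{dT\log T}.$$

**Step 3: bias of the estimates.** For the comparator, $\mathbb E_t\langle g_t,\delta_i\rangle\le\sum_xM_t(i,x)\ell_t(x)$. For the learner,
$$\ell_t(X_t)-\langle g_t,p_t\rangle\le\mathbb 1\{E\text{ grows in round }t\}+\frac{\|y_t\|_\infty}{T\langle y_t,p_t\rangle}.$$
The indicators sum to at most $d-1$. The last term has conditional expectation at most $T^{-1}\sum_x\|M_t(\cdot,x)\|_\infty$. This is at most $d/T$, by Lemma 4(iii) applied to the column space of $M_t$ and the identity $\sum_xM_t(\cdot,x)=\mathbf 1$.

Combining the three steps,
$$\mathbb E[\mathsf{reg}_T(i)]\le15.3\sqrt{dT\log T}+2d\le18\sqrt{dT\log T},$$
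where the last inequality uses $d\le T$ and $T\ge2$. ∎
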